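# Deviance and Uniqueness in the Estimation of a Covariance Matrix with Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian likelihood of a covariance matrix with prescribed zeros can have several stationary points. We show that this cannot happen when the model fits. If the deviance based on $n$ observations is at most $n\log(4/e)\approx0.386\,n$, then the likelihood equations have exactly one positive definite solution, whatever the number of variables and the pattern of zeros. Iterative conditional fitting then converges to the maximum likelihood estimate from every starting value. The constant is best possible, and it is valid for every convex set of covariance matrices. We also determine the best constants for uniqueness in seemingly unrelated regressions and for local convergence of Anderson's algorithm. The results prove that two published fits to gene expression data are global maxima.

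*Some key words:* Covariance graphs; Deviance; Iterative conditional fitting; Maximum likelihood estimation; Multimodality; Seemingly unrelated regressions.

## 1 Introduction

This paper concerns the likelihood equations for a Gaussian covariance matrix in which some entries are known to vanish. Take four variables with $\sigma_{12}=\sigma_{14}=\sigma_{23}=0$. The remaining covariances are the edges of the graph $1\leftrightarrow3\leftrightarrow4\leftrightarrow2$, which is the running example of Chaudhuri, Drton and Richardson (2007). Suppose that the sample covariance matrix is

$$
S_r=\begin{pmatrix}1&0&0&r\\0&1&r&0\\0&r&1&0\\r&0&0&1\end{pmatrix},\qquad |r|<1. \tag{1.1}
$$

The identity matrix solves the likelihood equations for every $r$. When $r^2>1/2$ it is only a saddle point. In that case the fit is also poor, as the deviance $-2n\log(1-r^2)$ exceeds $n\log4$.

Chaudhuri, Drton and Richardson compute estimates by Iterative Conditional Fitting (ICF). They report deviances for two models fitted to yeast data, and they caution that the stationary points found by ICF need not be global maxima. We ask whether the deviance itself can remove this doubt. Is there a level of fit, common to all graphs and all dimensions, at which no second stationary point can exist? If so, what is the exact level? We have not found this question in the literature.

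Such a level exists, and it equals $\log(4/e)$ per observation (Theorem 2). Under this bound the likelihood decreases strictly along every segment in the model that leaves the estimate, including in regions where it is far from concave. For seemingly unrelated regressions, and for the graph above, the exact level is $\log4$ (Theorem 7 and Corollary 8). For local convergence of the algorithm of Anderson (1973) it is $1-\log(9/4)$ (Theorem 9). These are deterministic statements about the sample covariance matrix, so they apply whether or not the model, or normality, holds.

## 2 Covariance graph models and deviance

### 2.1 Gaussian model

Let $G$ be a graph on $p$ vertices. Write $\mathbf T(G)$ for the space of symmetric matrices whose off-diagonal entries vanish at the non-edges of $G$, and $\mathbf P(G)$ for its positive definite elements. The mean is unrestricted. The sample covariance matrix $S$ has divisor $n$ and is assumed positive definite throughout. Maximizing the likelihood amounts to minimizing

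$$
L(\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log|\Sigma^{-1}S|-p,
$$

and $nL(\Sigma)$ is the *deviance* of $\Sigma$. A *root* is a matrix $\Sigma\in\mathbf P(G)$ that solves the likelihood equations

$$
\operatorname{tr}\{\Sigma^{-1}(S-\Sigma)\Sigma^{-1}A\}=0,\qquad A\in\mathbf T(G). \tag{2.1}
$$

The dual estimate of Kauermann (1996) minimizes the function $L^*$ obtained from $L$ by exchanging $\Sigma$ and $S$. We shall also use the sum

$$
J(\Sigma)=L(\Sigma)+L^*(\Sigma)=\operatorname{tr}(\Sigma^{-1}S)+\operatorname{tr}(S^{-1}\Sigma)-2p .
$$

Taking $A=\Sigma$ in (2.1) shows that at a root

$$
L(\Sigma)=\log(|\Sigma|/|S|),\qquad J(\Sigma)=\operatorname{tr}(S^{-1}\Sigma)-p. \tag{2.2}
$$

If $S-I$ vanishes on the diagonal and on the edges of $G$, then $I$ is a root, and for $A\in\mathbf T(G)$

$$
\frac{d^2}{dt^2}L(I+tA)\Big|_{t=0}=\operatorname{tr}\{A^2(2S-I)\}. \tag{2.3}
$$

For $S=S_r$, let $A$ be symmetric with $A_{13}=A_{24}=1$, $A_{34}=-2r$, and no other non-zero entries on or above the diagonal. Then (2.3) equals $4-8r^2$, which verifies the claim made about (1.1).

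### 2.2 Convex models

A *convex model* is a non-empty convex set $\mathbf C$ of positive definite matrices that is relatively closed in the positive definite cone. Besides $\mathbf P(G)$, examples are Toeplitz matrices, correlation matrices, and Brownian motion tree models with non-negative branch lengths.

We call $\Sigma\in\mathbf C$ *stationary* if the derivative of $L$ at $\Sigma$ in the direction $\Sigma_1-\Sigma$ is non-negative for every $\Sigma_1\in\mathbf C$. In $\mathbf P(G)$ the stationary points are the roots. The sublevel sets of $L$ are compact, so a global minimizer exists, and it is stationary.

## 3 Existing results on multiple roots

### 3.1 The region of concavity

The closest earlier result is due to Zwiernik, Uhler and Richards (2017). They show that the log-likelihood is strictly concave on the set of $\Sigma$ for which $2S-\Sigma$ is positive definite. In bounding the probability that this set contains the estimate, they observe that it contains every $\Sigma$ with

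$$
L(\Sigma)<\log2-\tfrac12\approx0.193. \tag{3.1}
$$

Hence a root satisfying (3.1) is the global maximizer. This argument does not exclude further roots outside the region of concavity, to which an algorithm might be attracted. Theorem 2 excludes them, under a bound that is twice as large.

### 3.2 Multimodality and lack of fit

Drton and Richardson (2004) found multiple maxima in the bivariate seemingly unrelated regressions model, and showed that they disappear in large samples if the model is true. The bivariate normal model with known variances is a classical source of multiple roots; see Small, Wang and Yang (2000) and Améndola and Zwiernik (2021). The latter paper also studies $J$ as a loss function.

Sundberg (2010), building on Efron (1978), bounds the score test statistic from below at points where the likelihood of a curved exponential family is locally flat or convex. His bounds involve the curvature of the particular model. The idea of certifying a global optimum by a small value of the objective appears in Demidenko (2000) for nonlinear least squares. In small linear covariance models all roots can be computed by homotopy continuation (Sturmfels, Timme and Zwiernik, 2020).

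## 4 Uniqueness under a deviance bound

We first restrict the likelihood to the segment between two matrices, where it becomes a sum of $p$ scalar terms. We then pool these terms into two, without increasing the deviance. The problem with two terms can be solved exactly.

### 4.1 Reduction to a segment

Define

$$
\varphi(s)=s-1-\log s,\qquad \psi(s)=(1-s)^2/s,\qquad s>0.
$$

From

$$
\varphi(s)=(1-s)^2\int_0^1\frac{u\,du}{1-u+us} \tag{4.1}
$$

we see that $\varphi(s)/(1-s)^2$ is decreasing and $\varphi(s)/\psi(s)$ is increasing on $(0,\infty)$, both ratios being extended by continuity to $s=1$.

Let $\Sigma_0\ne\Sigma_1$ be positive definite. Choose an invertible $C$ such that $C\Sigma_0C'=I$ and $C\Sigma_1C'=I-\operatorname{diag}(x)$. Then $x\neq0$ and every $x_i<1$. Let $s_1,\dots,s_p$ be the diagonal entries of $M=CSC'$. Up to an additive constant, $L\{\Sigma_0+t(\Sigma_1-\Sigma_0)\}$ equals

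$$
g(t)=\sum_{i=1}^p\Big\{\log(1-tx_i)+\frac{s_i}{1-tx_i}\Big\}. \tag{4.2}
$$

Hadamard's inequality and the inequality $1/M_{ii}\le(M^{-1})_{ii}$ give

$$
\sum_i\varphi(s_i)\le L(\Sigma_0),\qquad \sum_i\psi(s_i)\le J(\Sigma_0). \tag{4.3}
$$

### 4.2 Pooling of coordinates

**Lemma 1.** *Let $s_i>0$ and $x_i<1$ for all $i$, with $x\ne0$. If the function (4.2) satisfies $g'(0)\ge0\ge g'(1)$, then*

$$
\sum_i\varphi(s_i)>\log(4/e)\qquad\text{and}\qquad\sum_i\psi(s_i)>1.
$$

*Proof.* Put $a_i=1-s_i$ and $y_i=x_i/(1-x_i)>-1$. The two hypotheses read

$$
\sum_i(s_iy_i^2-a_iy_i)\le0,\qquad \sum_i\frac{a_iy_i}{1+y_i}\le0. \tag{4.4}
$$

Let $I_1=\{i:a_iy_i>0\}$ and $I_2=\{i:a_iy_i<0\}$. As $y\ne0$, the first inequality shows that $I_1$ is non-empty. The second then shows that $I_2$ is non-empty.

(i) *Pooling.* For $j=1,2$, set

$$
m_j=\sum_{i\in I_j}|a_iy_i|,\qquad v_j=\sum_{i\in I_j}s_iy_i^2 .
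$$

Let $\eta_j$ be the positive solution of $\eta^2-m_j\eta=v_j$, so that $\eta_j>m_j$. The numbers $\alpha_j=m_j/\eta_j$ and $\sigma_j=1-\alpha_j$ lie in $(0,1)$ and satisfy

$$
\alpha_j\eta_j=m_j,\qquad \sigma_j\eta_j^2=v_j .
$$

By the Cauchy–Schwarz inequality,

$$
\psi(\sigma_j)=m_j^2/v_j\le\sum_{i\in I_j}\psi(s_i). \tag{4.5}
$$

The same bound holds for $\varphi$. To see this, let $\tilde\sigma\in(0,1)$ be such that $\psi(\tilde\sigma)$ equals the right side of (4.5). Since $\psi$ decreases on $(0,1]$, we have $\tilde\sigma\le\sigma_j$ and $\tilde\sigma\le s_i$ for all $i\in I_j$. Because $\varphi/\psi$ is increasing,

$$
\sum_{i\in I_j}\varphi(s_i)\ge\frac{\varphi(\tilde\sigma)}{\psi(\tilde\sigma)}\sum_{i\in I_j}\psi(s_i)=\varphi(\tilde\sigma)\ge\varphi(\sigma_j). \tag{4.6}
$$

Finally, for $i\in I_j$ we have $y_i^2=s_iy_i^2+a_iy_i^2\le v_j+m_j|y_i|$. By the definition of $\eta_j$, this implies

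$$
|y_i|\le\eta_j. \tag{4.7}
$$

(ii) *Two coordinates.* The first inequality in (4.4) gives

$$
(\sigma_1\eta_1^2-\alpha_1\eta_1)+(\sigma_2\eta_2^2+\alpha_2\eta_2)\le0. \tag{4.8}
$$

Put $\beta=m_1/(1+\eta_1)\in(0,\alpha_1)$ and $\eta=\beta/(\alpha_2+\beta)\in(0,1)$. We claim that $\eta\le\eta_2$. This is clear if $\eta_2\ge1$. Otherwise (4.7) and the second inequality in (4.4) yield

$$
\frac{\alpha_2\eta}{1-\eta}=\beta\le\sum_{i\in I_1}\frac{a_iy_i}{1+y_i}\le\sum_{i\in I_2}\frac{|a_iy_i|}{1+y_i}\le\frac{\alpha_2\eta_2}{1-\eta_2},
$$

and the claim follows.

Thus (4.8) remains true with $\eta$ in place of $\eta_2$. Substituting $\eta_1=\beta/(\alpha_1-\beta)$ and dividing by $\beta$, we obtain

$$
\frac{\beta-\alpha_1^2}{(\alpha_1-\beta)^2}+\frac{\beta+\alpha_2^2}{(\alpha_2+\beta)^2}\le0 .
$$

Write $\alpha=\alpha_1+\alpha_2$. After clearing denominators and dividing once more by $\beta$, this becomes

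$$
2\beta^2-(\alpha_1-\alpha_2)(2+\alpha)\beta+\alpha_1^2+\alpha_2^2-2\alpha_1\alpha_2\alpha\le0. \tag{4.9}
$$

The discriminant of this quadratic in $\beta$ equals $\alpha^2(\alpha^2-4\sigma_1\sigma_2)$, and it must be non-negative. Hence $2-\sigma_1-\sigma_2=\alpha\ge2\sqrt{\sigma_1\sigma_2}$, that is,

$$
\sqrt{\sigma_1}+\sqrt{\sigma_2}\le\sqrt2. \tag{4.10}
$$

Moreover $(\sigma_1,\sigma_2)\neq(\tfrac12,\tfrac12)$, since at that point (4.9) reads $2\beta^2\le0$.

(iii) *Conclusion.* The functions $\varphi(r^2)=r^2-1-2\log r$ and $\psi(r^2)=r^2+r^{-2}-2$ are strictly convex and strictly decreasing in $r\in(0,1]$. Therefore (4.10) implies

$$
\varphi(\sigma_1)+\varphi(\sigma_2)>2\varphi(\tfrac12)=\log(4/e),\qquad \psi(\sigma_1)+\psi(\sigma_2)>2\psi(\tfrac12)=1 .
$$

The lemma now follows from (4.5) and (4.6). ∎

### 4.3 Uniqueness and convergence

**Theorem 2.** *Let $\hat\Sigma$ be a stationary point of a convex model $\mathbf C$. Suppose that*

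$$
L(\hat\Sigma)\le\log(4/e)\qquad\text{or}\qquad J(\hat\Sigma)\le1 .
$$

*Then $\hat\Sigma$ is the only stationary point in $\mathbf C$, and the likelihood decreases strictly along every segment in $\mathbf C$ that starts at $\hat\Sigma$. In particular, $\hat\Sigma$ is the unique global maximizer.*

*Proof.* Take any $\Sigma_1\in\mathbf C$ other than $\Sigma_0=\hat\Sigma$, and form (4.2). Stationarity gives $g'(0)\ge0$. By (4.3) and Lemma 1, it follows that $g'(1)>0$. So $L$ has a negative derivative at $\Sigma_1$ in the direction of $\hat\Sigma$, and $\Sigma_1$ is not stationary. Applying this to every point of a segment from $\hat\Sigma$ proves the monotonicity. ∎

By (2.2), the two conditions for a root of a covariance graph model are simply

$$
|\hat\Sigma|\le(4/e)\,|S|\qquad\text{or}\qquad\operatorname{tr}(S^{-1}\hat\Sigma)\le p+1 .
$$

The deviance condition can be checked before any root is known, for instance at the dual estimate.

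**Corollary 3.** *If some matrix in $\mathbf P(G)$ has deviance at most $n\log(4/e)$, then the likelihood equations have exactly one root. From every starting value in $\mathbf P(G)$, ICF with univariate or multivariate updates converges to the maximum likelihood estimate.*

*Proof.* A global minimizer of $L$ is a root to which Theorem 2 applies. The ICF iterates remain in a compact subset of $\mathbf P(G)$, and all their accumulation points are roots (Chaudhuri, Drton and Richardson, 2007, §§4.4 and 5.3). They therefore converge to the only root. ∎

**Remark 4.** Suppose that the observations are normal with covariance matrix $\Sigma_0\in\mathbf C$. Multiple stationary points can occur only if $L(\Sigma_0)>\log(4/e)$. Viewed as a function of $S$, the quantity $L(\Sigma_0)/2$ is the rate function in Cramér's theorem for $S$. For fixed $p$, the probability of multiple stationary points is thus at most $(e/4)^{n/2+o(n)}$, uniformly over models and true parameters.

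### 4.4 Sharpness

**Example 5.** Let $\mathbf C$ consist of the $2\times2$ correlation matrices, with correlation $\rho$, and let $S=sI$ with $s<1/2$. Up to a constant,

$$
L=\log(1-\rho^2)+2s/(1-\rho^2).
$$

There is a stationary point at $\rho=0$, and there are two non-degenerate minima at $\rho^2=1-2s$. As $s\uparrow1/2$, the values of $L$ and $J$ at all three points tend to $\log(4/e)$ and $1$, respectively.

A small off-diagonal entry $\varepsilon$ in $S$ adds $-2\varepsilon\rho/(1-\rho^2)$ to $L$, up to a constant. Both minima persist, but their values now differ. Hence neither constant in Theorem 2 can be increased, even if one only wishes to conclude that a local maximum of the likelihood is global.

The same constants are optimal among covariance graph models.

**Example 6.** Let $G$ be the complete bipartite graph with $q\ge2$ vertices on each side, so that $p=2q$. Let $w=q^{-1/2}(1,\dots,1)'\in\mathbb R^q$, and for $0<s<q$ define

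$$
S=\begin{pmatrix}R&0\\0&R\end{pmatrix},\qquad R=s\,ww'+\Big(1+\frac{1-s}{q-1}\Big)(I-ww'),\qquad A=\begin{pmatrix}0&ww'\\ww'&0\end{pmatrix}.
$$

The matrix $R$ has unit diagonal. Therefore $I$ is a root, and

$$
L(I)=2\varphi(s)+(p-2)\,\varphi\Big(1+\frac{1-s}{q-1}\Big). \tag{4.11}
$$

The second derivative (2.3) in the direction $A$ equals $2(2s-1)$. For $s<1/2$, the identity is thus not a local maximum, although univariate ICF started there never moves.

Since $I$ is the best diagonal matrix, a global maximizer has a non-zero off-diagonal block. Changing the sign of this block produces a second global maximizer. As $s\uparrow1/2$,

$$
L(I)\to\log4-(p-2)\log\frac{p-1}{p-2},\qquad J(I)\to1+\frac1{p-1}.
$$

These limits tend to $\log(4/e)$ and $1$ as $p$ grows.

## 5 Seemingly unrelated regressions

The multivariate updates of ICF are seemingly unrelated regressions (Zellner, 1962). In such models the restrictions fall on the regression coefficients, and the error covariance matrix is free. A larger deviance can then be tolerated.

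### 5.1 The bound for regressions

Let the $p\times n$ matrix $Y$ have independent normal columns, with $\mathrm E(Y)=BX$ and unrestricted column covariance $\Lambda$. The matrix $X$ has full row rank, and $B$ ranges over a convex set. Put

$$
\Lambda(B)=n^{-1}(Y-BX)(Y-BX)'.
$$

Let $\tilde B$ be the unrestricted least squares estimate, and assume that $\tilde\Lambda=\Lambda(\tilde B)$ is positive definite. The stationary points of the likelihood are the pairs $(B,\Lambda(B))$ for which $B$ is stationary for $\log|\Lambda(B)|$, in the sense of §2.2. The deviance against the unrestricted regression is $n\log(|\Lambda(B)|/|\tilde\Lambda|)$.

**Theorem 7.** *If $\hat B$ is stationary and $|\Lambda(\hat B)|\le4|\tilde\Lambda|$, then $\hat B$ is the only stationary point.*

*Proof.* Change variables to $Z=\tilde\Lambda^{-1/2}(B-\tilde B)(XX'/n)^{1/2}$, so that $|\Lambda(B)|/|\tilde\Lambda|=|I+ZZ'|$. Suppose that $Z_0\ne Z_1$ are both stationary, and put $K_j=I+Z_jZ_j'$. We show that $|K_0|>4$.

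(i) *Reduction to scalars.* The gradient of $\log|I+ZZ'|$ is $2(I+ZZ')^{-1}Z$. Stationarity of each point in the direction of the other gives

$$
\operatorname{tr}\{K_j^{-1}(I+Z_0Z_1')\}\ge p,\qquad j=0,1. \tag{5.1}
$$

Choose a basis of unit vectors $c_1,\dots,c_p$ in which both quadratic forms $K_0$ and $K_1$ are diagonal. Then $K_j^{-1}=\sum_ic_ic_i'/(c_i'K_jc_i)$. Put $z_i=\|Z_0'c_i\|$ and $t_i=\|Z_1'c_i\|$. The matrix with columns $c_i$ has determinant at most one in absolute value, so

$$
\prod_i(1+z_i^2)\le|K_0|. \tag{5.2}
$$

Since $c_i'Z_0Z_1'c_i\le z_it_i$, it follows from (5.1) that

$$
\sum_i(u_i-1)\ge0,\qquad\sum_i(f_i-1)\ge0,\qquad\text{where}\quad u_i=\frac{1+z_it_i}{1+z_i^2},\quad f_i=\frac{1+z_it_i}{1+t_i^2}. \tag{5.3}
$$

If $z_i=t_i$ for all $i$, then (5.1) forces $c_i'Z_0Z_1'c_i=z_it_i$ for all $i$. This would give $Z_0'c_i=Z_1'c_i$ for all $i$, and hence $Z_0=Z_1$. So at least one of the sets $I_1=\{i:t_i<z_i\}$ and $I_2=\{i:t_i>z_i\}$ is non-empty.

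On $I_1$ we have $u_i<1\le f_i$, on $I_2$ we have $f_i<1\le u_i$, and elsewhere $u_i=f_i=1$. By (5.3), both sets are non-empty.

(ii) *Pooling.* This time we pool by multiplication. Define

$$
U_j=\prod_{i\in I_j}u_i,\qquad F_j=\prod_{i\in I_j}f_i,\qquad \zeta_j=\prod_{i\in I_j}(1+z_i^2)-1 .
$$

For positive numbers $b_i$ that all lie on the same side of one, $\prod b_i-1\ge\sum(b_i-1)$. Thus (5.3) gives $U_1+U_2\ge2$ and $F_1+F_2\ge2$. In particular, $U_1<1<U_2$.

With $e_i=(z_i-t_i)/(1+z_it_i)$, we have $1/u_i=1+z_ie_i$ and $1/(u_if_i)=1+e_i^2$. Expand the products as sums over the non-empty subsets of $I_j$ and apply the Cauchy–Schwarz inequality. The result is

$$
(1/U_j-1)^2\le\zeta_j\{1/(U_jF_j)-1\}.
$$

It follows that $\zeta_j>0$ and

$$
F_j\le\Phi(U_j,\zeta_j),\qquad\text{where}\quad \Phi(U,\zeta)=\Big\{U+\frac{(1-U)^2}{U\zeta}\Big\}^{-1}.
$$

Let $\mu=1-U_1>0$. Because $\Phi$ decreases in $U\ge1$ and $U_2\ge1+\mu$,

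$$
\Phi(1-\mu,\zeta_1)+\Phi(1+\mu,\zeta_2)\ge2. \tag{5.4}
$$

(iii) *Two coordinates.* In terms of $w_j=\zeta_j/(1+\zeta_j)\in(0,1)$, inequality (5.4) states that

$$
\frac{w_1-\mu}{w_1-2\mu w_1+\mu^2}\ge\frac{w_2+\mu}{w_2+2\mu w_2+\mu^2}.
$$

Both denominators are positive. Writing $w=w_1+w_2$, we can rearrange this as

$$
2\mu^2-3(w_1-w_2)\mu+w-4w_1w_2\le0. \tag{5.5}
$$

The discriminant $9w^2-8w-4w_1w_2$ must be non-negative. Hence $w>8/9$, and

$$
(1-w_1)(1-w_2)\le\min\{(3w/2-1)^2,\ (1-w/2)^2\}\le\tfrac14 .
$$

The last step uses the first term of the minimum if $w\le1$, and the second if $w\ge1$. Equality throughout would require $w_1=w_2=1/2$, which contradicts (5.5). Therefore $(1+\zeta_1)(1+\zeta_2)>4$, and (5.2) gives $|K_0|>4$. ∎

### 5.2 Thresholds of individual graphs

Let $\tau(G)$ be the infimum of $\min_{\Sigma\in\mathbf P(G)}L(\Sigma)$ over all positive definite $S$ for which there is more than one root. If there is no such $S$, put $\tau(G)=\infty$. Part (i) of the next result is known (compare Drton and Richardson, 2008), and is included for completeness.

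**Corollary 8.**

(i) *If $G$ has no induced path or cycle on four vertices, then $\tau(G)=\infty$.*

(ii) *For every other graph, $\log(4/e)\le\tau(G)\le\log4$.*

(iii) *The infimum of $\tau(G)$ over all graphs is $\log(4/e)$. The path on four vertices has $\tau(G)=\log4$, so the constant in Theorem 7 is best possible.*

*Proof.* (i) The likelihood factors over connected components. A connected graph of this kind has a vertex adjacent to all others (Wolk, 1962). The regression of this variable on the others is unrestricted and has a unique stationary point. Remove the vertex and use induction.

(ii) The lower bound is Corollary 3. For the upper bound, place the matrix (1.1) on an induced path, or the matrix of Example 6 with $q=2$ on an induced cycle. Extend it by an identity block. For $r^2>1/2$ or $s<1/2$, respectively, $I$ is a root but not a local maximum, so another root exists. In the limit, $L(I)$ tends to $\log4$ or to $\log(16/9)$.

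(iii) The first claim follows from (ii) and Example 6. For the path $1\leftrightarrow3\leftrightarrow4\leftrightarrow2$, reparametrize $\Sigma$ by $\sigma_{11}$, $\sigma_{22}$, the coefficients $\sigma_{13}/\sigma_{11}$ and $\sigma_{24}/\sigma_{22}$, and the conditional covariance matrix $\Lambda$ of variables $3,4$ given $1,2$. These parameters vary independently.

The likelihood factors into two univariate normal likelihoods and that of a seemingly unrelated regression. At a root,

$$
L=-\log(1-r_{12}^2)+\log(|\Lambda|/|\tilde\Lambda|),
$$

where $r_{12}$ is the sample correlation of the first two variables. Theorem 7 gives $\tau(G)\ge\log4$, and (ii) gives equality. In (1.1) we have $r_{12}=0$, so the entire deviance belongs to the regression. ∎

## 6 Anderson's algorithm

Anderson's algorithm replaces the current matrix $\Sigma$ by the solution $\Sigma^+\in\mathbf T(G)$ of the linear equations

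$$
\operatorname{tr}\{\Sigma^{-1}(S-\Sigma^+)\Sigma^{-1}A\}=0,\qquad A\in\mathbf T(G). \tag{6.1}
$$

Its positive definite fixed points are the roots. Chaudhuri, Drton and Richardson point out that its convergence is a particular concern under mis-specification. The following bound quantifies this.

**Theorem 9.** *Let $\varrho$ be the spectral radius of the derivative of $\Sigma\mapsto\Sigma^+$ at a root $\hat\Sigma$. Then*

$$
\varrho-2\log(1+\varrho/2)\le L(\hat\Sigma). \tag{6.2}
$$

*In particular, if $L(\hat\Sigma)<1-\log(9/4)\approx0.189$, then Anderson's algorithm converges to the maximum likelihood estimate from all sufficiently close starting values. Over all graphs, (6.2) is sharp for every value of $\varrho$.*

*Proof.* Transform $S$ and $\mathbf T(G)$ by the congruence that takes $\hat\Sigma$ to $I$, and call the new space $\mathbf T$. By (2.1), $N=S-I$ is orthogonal to $\mathbf T$ in the trace inner product. Differentiating (6.1) shows that the derivative of the iteration maps $H\in\mathbf T$ to the orthogonal projection of $-(HN+NH)$ onto $\mathbf T$. This map is self-adjoint, so

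$$
\varrho=\max_{0\ne H\in\mathbf T}\frac{2|\operatorname{tr}(H^2N)|}{\operatorname{tr}(H^2)}. \tag{6.3}
$$

We may assume that $\varrho>0$. Let $x_i$ be the eigenvalues of a maximizing $H$. Let $s_i=1-a_i$ be the diagonal entries of $S$ in an orthonormal eigenbasis of $H$. Then

$$
\sum_ia_ix_i=0,\qquad \Big|\sum_ia_ix_i^2\Big|=\frac\varrho2\sum_ix_i^2 .
$$

Let $I_1$ and $I_2$ be the sets on which $a_ix_i$ is positive and negative, respectively. The sum of $|a_ix_i|$ has the same value $m>0$ on both. Define $u_j>0$ by $\sum_{i\in I_j}x_i^2=m^2u_j^2$. Then

$$
\frac\varrho4\,m^2(u_1+u_2)^2\le\frac\varrho2\sum_ix_i^2\le m^2(u_1+u_2),
$$

so that $u_1+u_2\le4/\varrho$.

By the Cauchy–Schwarz inequality, $r_j=(\sum_{i\in I_j}a_i^2)^{1/2}$ is at least $1/u_j$. For $i\in I_j$ we have $s_i\le1+r_j$. Since $\varphi(s)/(1-s)^2$ is decreasing,

$$
\sum_{i\in I_j}\varphi(s_i)\ge\varphi(1+r_j)\ge\varphi(1+1/u_j).
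$$

The function $u\mapsto\varphi(1+1/u)$ has derivative $-1/\{u^2(1+u)\}$, and so is convex and decreasing. Together with Hadamard's inequality, this gives

$$
L(\hat\Sigma)\ge\varphi(1+1/u_1)+\varphi(1+1/u_2)\ge2\varphi(1+\varrho/2),
$$

which is (6.2).

If $L(\hat\Sigma)<1-\log(9/4)$, then $\varrho<1$, and the iteration is a contraction near $\hat\Sigma$. By Theorem 2, $\hat\Sigma$ is the maximum likelihood estimate.

For sharpness, take $s>1$ in Example 6. Choosing $H=A$ in (6.3) gives $\varrho\ge2(s-1)$, while (4.11) tends to $2\varphi(s)$ as $q\to\infty$. ∎

The thresholds in Theorems 2 and 9 separate the two algorithms. In Example 6, take $s$ slightly above $3/2$ and $q$ large. There is then a single root, and ICF finds it from every starting value. Yet this root is an unstable fixed point of Anderson's algorithm.

## 7 Gene expression in yeast

Chaudhuri, Drton and Richardson (2007, §7.1) fit two graphs, $G_{\mathrm s}\subset G_{\mathrm d}$, to $n=134$ measurements on eight genes. At this sample size, Corollary 3 applies up to a deviance of $51.76$, whereas (3.1) applies only below $25.88$. Table 1 compares these levels with the reported deviances.

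**Table 1.** Reported deviances and the resulting guarantees.

| Graph | Deviance | Deviance$/n$ | Condition (3.1) | Corollary 3 |
|---|---|---|---|---|
| $G_{\mathrm d}$ | 9.98 | 0.074 | holds | applies |
| $G_{\mathrm s}$ | 33.07 | 0.247 | fails | applies |

For both graphs the likelihood equations have exactly one root. The published ICF estimates are therefore the global maximizers, and every other starting value leads to the same estimates. This includes $G_{\mathrm s}$, which the likelihood ratio test rejects.

For $G_{\mathrm s}$ the conclusion was available before running ICF. The dual estimate has a reported log-likelihood deficit of $4.29$, and hence a deviance of $41.65$, which is still below $51.76$. For $G_{\mathrm d}$, Theorem 9 shows in addition that Anderson's algorithm has local convergence rate $\varrho<0.6$.

## 8 Discussion

We have shown that the deviance, which is routinely computed to assess a covariance graph model, can also certify that its likelihood has been maximized. The certificate requires neither restarts nor the Hessian. Its constant is twice that of (3.1) because of the likelihood equations. One eigenvalue of $\hat\Sigma^{-1}S$ below $1/2$ destroys concavity in the space of all matrices. Along a segment leaving a root, however, the first-order terms must balance. This produces the two groups of coordinates in Lemma 1, and in the extreme case each contributes $\log2-1/2$.

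Under a true model with $d$ zeros, the deviance is approximately $\chi^2_d$ in large samples. The certificate can thus be expected to apply once $n$ is well above $2.6\,d$. When it does not apply, the root may of course still be unique.

Some questions remain open. Corollary 8 confines every finite threshold $\tau(G)$ to the interval from $\log(4/e)$ to $\log4$, but does not determine it for a general graph. We do not know whether complete bipartite graphs have the smallest threshold for a given even number of vertices. Finally, Theorem 9 is local, and does not control Anderson's algorithm when it is started far from the estimate.
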